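# Local search with noise matches the basic semidefinite relaxation for maximum cut, maximum directed cut and constraint satisfaction

Claude

*Autonomous unpublished manuscript*

## Abstract

We describe local search algorithms with expected approximation ratios 0.878 for the maximum cut problem and 0.874 for the maximum directed cut problem. They keep a constant number of bits per edge. A step picks a random bit and flips it with a probability determined by the change in a potential function, which has one term for each edge. The temperature is fixed, and $O(m^2)$ steps suffice for a graph with $m$ edges. For maximum cut, the bits start at random and each vertex finally takes the majority of its bits.

More generally, for every finite constraint satisfaction problem and every fixed $\epsilon>0$, such an algorithm comes within $\epsilon$ of the integrality ratio of the basic semidefinite relaxation, in expectation and from every starting configuration. Beating this ratio is NP-hard under the Unique Games Conjecture.

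The noise is essential. Suppose that the potential has one term for each constraint and that variables are rounded from their own states. Then the best ratio that holds at all local optima is the integrality ratio of the basic *linear* relaxation. This is $\frac12$ for both cut problems.

## 1 Introduction

In the MAX CUT problem we are given an undirected graph, and we look for a set $S$ of vertices that maximizes the number of edges between $S$ and its complement. In the MAX DI-CUT problem the graph is directed, and only the edges leaving $S$ count. Both are constraint satisfaction problems (CSPs).

The best approximation algorithms for these problems use semidefinite programming. Goemans and Williamson [GW95] obtain the ratio $\alpha_{GW}\simeq0.87856$ for MAX CUT. Brakensiek, Huang, Potechin and Zwick [BHPZ23] obtain 0.87446 for MAX DI-CUT. Raghavendra [Rag08] shows that, under the Unique Games Conjecture, the optimal ratio for any CSP is the integrality ratio $\alpha_{SDP}$ of one basic semidefinite relaxation. (A recent preprint [Ope26] removes the conjecture for MAX CUT.)

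Halperin and Zwick [HZ01] ask what can be achieved without semidefinite programming, and give a combinatorial $\frac12$-approximation algorithm for MAX DI-CUT. We know of no published combinatorial algorithm with a better ratio. For MAX CUT, the eigenvector algorithm of Trevisan [Tre09] has ratio 0.614 (Soto [Sot15]), and Kale and Seshadhri [KS11] beat $\frac12$ using random walks.

We consider *non-oblivious local search*, introduced by Khanna, Motwani, Sudan and Vazirani [KMSV94] and applied to MAX DI-CUT by Alimonti [Ali97]. Here the search is guided by an auxiliary potential rather than by the objective. We also allow the state of a variable to contain more than its value. We prove two results for every finite CSP. The model is defined in Section 2.

* **With noise, local search attains $\alpha_{SDP}-\epsilon$** in expectation (Theorem 6.3). Each move flips one bit, the temperature is fixed, and the start is arbitrary. For MAX CUT, with a random start, the potential is a one-line formula and the rounding is a majority vote (Theorem 5.1).
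* **Without noise, the threshold is the integrality ratio $\alpha_{LP}$ of the basic linear relaxation.** Any smaller ratio can be guaranteed at all local optima. No larger one can, even if a move may change $c\log n$ of the $n$ variables, for a small constant $c$ (Theorems 7.1 and 7.2).

Thus the ratio $\frac12$ of [HZ01] is the exact limit of local optimality in this model, and noise closes the whole gap to the semidefinite ratio. Our algorithms call no linear or semidefinite programming routine and compute no eigenvectors. Their potentials are, however, designed with the semidefinite relaxation in mind, and we make no claim that they are faster than semidefinite solvers.

The closest earlier work concerns the low-rank method of Burer and Monteiro [BM03]. Montanari [Mon16] and Mei *et al.* [MMMO17] show that, in a large constant rank, points satisfying the second-order optimality condition nearly solve the MAX CUT relaxation. Our averaging over layers in Section 4 follows their idea. Such points have been found by continuous methods, including Lanczos steps [EOPV22] and perturbed gradient steps [JGNKJ17]. Li and Erdogdu [LE23] analyze a Langevin algorithm on products of spheres.

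The difficulty in a discrete search is that an improving direction may involve all $n$ variables. A random perturbation has only an $n^{-1/2}$ component per variable in that direction, while a variable of bounded degree has a constant number of states. Our main tool, Lemma 3.2, shows that noisy bit flips enforce a second-order condition nevertheless. It starts from the observation of Liu *et al.* [LMRRW24] that a Markov chain becomes *locally stationary* long before it mixes. They use this for triangle-free graphs and for planted models. Our general rounding procedure adapts that of Raghavendra and Steurer [RS09].

## 2 Preliminaries

Fix $k,q\ge2$ and a finite set of predicates $P:[q]^k\to\{0,1\}$, none identically zero. An *instance* $I$ is a multiset of $m$ constraints on a set $V$ of $n$ variables. A constraint $C$ applies a predicate $P_C$ to $k$ distinct variables. Let $d_v\ge1$ be the number of constraints containing $v$, so that $\sum_v d_v=km$. Let $opt(I)\ge q^{-k}m$ be the largest number of constraints that an assignment satisfies.

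For $y\in[q]^k$, let $e(y)\in\{0,1\}^{kq}$ be the vector of indicators of the events $y_i=a$. For a distribution $\mu$ on $[q]^k$, let $M(\mu)=E_\mu[e(y)e(y)^T]$.

The *basic linear relaxation* chooses a distribution $\mu_C$ on the assignments to the variables of each constraint $C$. Each variable must have the same marginal in all its constraints, and the goal is to maximize $\sum_C E_{\mu_C}[P_C]$. For MAX DI-CUT this is the linear program used in [HZ01].

The *basic semidefinite relaxation* also requires a positive semidefinite matrix indexed by $\{0\}\cup(V\times[q])$. For every $C$, its restriction to $0$ and the variables of $C$ must be the second moment matrix of $(1,e(y))$ under $\mu_C$.

Denote the two optima by $lp(I)$ and $sdp(I)$, and put
$$\alpha_{LP}=\inf_I\frac{opt(I)}{lp(I)},\qquad \alpha_{SDP}=\inf_I\frac{opt(I)}{sdp(I)}.$$
For both cut problems $\alpha_{LP}=\frac12$. The lower bounds come from a random cut and from [Tre98, HZ01], and the upper bounds from complete graphs and digraphs. For MAX DI-CUT, the rounding procedure of [BHPZ23] shows that $\alpha_{SDP}\ge0.87446$.

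**Definition 2.1** *A* local search scheme *consists of the following data, none of which depends on the instance.*

1. *A finite set of states for each degree $d$. Sets for different degrees are regarded as disjoint. A* configuration *gives each variable a state of its degree.*
2. *For each predicate, a real function of $k$ states. The* potential *$\Phi$ is the sum of these functions over the constraints.*
3. *A random* rounding table*, which maps states to distributions on $[q]$. To round a configuration, we draw one table and let each variable sample its value independently from the entry of its state.*

In our schemes the states are strings of bits, with values $\pm1$. A *noisy step with parameter $\beta$* picks one of all the bits uniformly at random. If flipping it would add $\Delta$ to $\Phi$, the bit is flipped with probability $1/(1+e^{-\beta\Delta})$. This is the usual heat-bath rule at temperature $1/\beta$. Our potentials are sums of fixed elementary functions, so a step can be simulated in polynomial time with negligible error.

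For $s\in\{\pm1\}^N$, let $s^i$ be $s$ with bit $i$ flipped. For a function $H$ on $\{\pm1\}^N$, let
$$\partial_iH(s)=s_i\,(H(s)-H(s^i))/2.$$
This does not depend on $s_i$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the sum of the absolute values of the entries, and $\langle\cdot,\cdot\rangle$ for the entrywise inner product.

## 3 What the noise guarantees

Let $H=\beta\Phi$ be any function on $\{\pm1\}^N$. Put $h_i=\partial_iH$, and suppose that $|h_i|\le B$ everywhere, for every $i$.

Let $\pi$ be the distribution proportional to $e^H$. A noisy step applies a uniformly random one of the kernels $Q_1,\dots,Q_N$, where $Q_i$ resamples bit $i$ from its conditional distribution under $\pi$.

Let $\nu_t$ be the distribution after $t$ steps from an arbitrary start. Let
$$\nu=\frac1T\sum_{t=0}^{T-1}\nu_t,\qquad \eta=\frac{(1+2B)N^2}{T}.$$
We assume that $\eta\le1$. Expectations in this section and the next are taken over $\nu$. We regard $u=\sqrt\nu$ and $u_i=\sqrt{\nu Q_i}$ as vectors indexed by $\{\pm1\}^N$. The first lemma is a version of the local stationarity of [LMRRW24].

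**Lemma 3.1** *(i) $\sum_i\|u-u_i\|^2\le\eta$. (ii) $\sum_iE[s_ih_i]\ge-2B\sqrt{N\eta}$.*

**Proof:** Let $D$ denote relative entropy. The chain rule gives
$$D(\nu_t\|\pi)=D(\nu_t\|\nu_tQ_i)+D(\nu_tQ_i\|\pi).$$
Averaging over $i$ and using convexity,
$$\frac1N\sum_iD(\nu_t\|\nu_tQ_i)\le D(\nu_t\|\pi)-D(\nu_{t+1}\|\pi).$$
Also $D(\nu_0\|\pi)\le\max_s\ln(1/\pi(s))\le(1+2B)N$. Summing over $t$ and using joint convexity, we get $\sum_iD(\nu\|\nu Q_i)\le\eta$. Part (i) follows, since $\|\sqrt\rho-\sqrt{\rho'}\|^2\le D(\rho\|\rho')$ for any two distributions.

Under $\nu Q_i$, the mean of $s_ih_i$ given the other bits is $h_i\tanh h_i\ge0$. As $\|\nu-\nu Q_i\|_1\le2\|u-u_i\|$, we have $E[s_ih_i]\ge-2B\|u-u_i\|$. Part (ii) follows by the Cauchy–Schwarz inequality. ∎

The next lemma bounds the expected second derivative of $H$ in a direction that may involve any number of bits.

**Lemma 3.2** *Let $S$ be a set of bits, and let $J_{ij}=\max_s|\partial_i\partial_jH(s)|$ for $i\ne j$. Suppose that $J_{ij}\le\delta$ for distinct $i,j\in S$, and that $\sum_{j\in S-\{i\}}J_{ij}\le B$ for $i\in S$. Then for every $z\in[-1,1]^S$,*
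$$\sum_{i\ne j}z_iz_j\,E[\partial_i\partial_jH]\;\le\;|S|+O_B\Big(\sum_{i\in S}E|h_i|+(\delta+\sqrt\eta)\,|S|\Big).$$
*The sum on the left is over ordered pairs in $S$, and the hidden constant depends only on $B$.*

**Proof:** Put $r_i(s)=e^{-s_ih_i(s)}$ and $\zeta_i(s)=u(s^i)-r_i(s)u(s)$. The definition of $Q_i$ gives $u_i(s^i)=r_i(s)u_i(s)$. Hence $\|\zeta_i\|\le(1+e^B)\|u-u_i\|$, and Lemma 3.1(i) gives $\sum_i\|\zeta_i\|^2=O_B(\eta)$.

Consider the two functions
$$f(s)=\sum_{i\in S}z_is_i\,u(s^i),\qquad g(s)=\sum_{j\in S}z_js_j\,r_j(s)u(s).$$
Their difference is $\sum_iz_is_i\zeta_i$. Therefore
$$\langle f,g\rangle\ge-\tfrac14\|f-g\|^2\ge-O_B(\eta|S|).\tag{3.1}$$

We now evaluate $\langle f,g\rangle$. Let $\omega_i(s)=u(s)u(s^i)$ and $\phi_j=s_jr_j$. Since $\omega_i$ does not depend on $s_i$, pairing $s$ with $s^i$ gives
$$\langle f,g\rangle=\sum_{i,j\in S}z_iz_j\sum_s\omega_i(s)\,\partial_i\phi_j(s).\tag{3.2}$$
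The weights $\omega_i$ are close to $\nu$. Indeed, $\omega_i=r_i\nu+u\zeta_i$ and $\|u\|=1$, so
$$\|\omega_i-\nu\|_1=O_B(E|h_i|+\sqrt\eta).$$

We have $\phi_i=s_i\cosh h_i-\sinh h_i$, so $\partial_i\phi_i=\cosh h_i$. For $i=j$, the inner sum in (3.2) is thus at most $1+O_B(E|h_i|+\sqrt\eta)$.

For $i\ne j$, the mean value theorem gives
$$\partial_i\phi_j=-e^{-s_j\xi}\,\partial_i\partial_jH,$$
where $\xi$ lies between $h_j(s)$ and $h_j(s^i)$. In particular $|\xi|\le B$ and $|\xi|\le|h_j(s)|+2\delta$. The inner sum in (3.2) is then
$$-E[\partial_i\partial_jH]+O_B\big(J_{ij}\,(E|h_i|+E|h_j|+\delta+\sqrt\eta)\big).$$
Sum these estimates, using the bound on the row sums of the symmetric matrix $J$, and compare with (3.1). ∎

## 4 Potentials built from inner products

Fix integers $p,R,L\ge1$ and a number $0<\gamma\le1$. The state of a variable $v$ consists of $pR$ *counters*, indexed by $a\in[p]$ and $j\in[R]$. Each counter is a string of $Ld_v$ bits, and its value $x_{v,a,j}\in[-1,1]$ is their average. The total number of bits is $N=pRLkm$.

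The counters with a common index $j$ form a *layer*. Let $x_{C,j}\in[-1,1]^{kp}$ list the values in layer $j$ of the variables of $C$. We use potentials of the form
$$\Phi=\sum_C\psi_C(G_C),\qquad G_C=\gamma\sum_{j=1}^Rx_{C,j}\,x_{C,j}^T,\tag{4.1}$$
where $\psi_C$ depends only on the predicate of $C$.

Call a function $\psi$ on symmetric $kp\times kp$ matrices *admissible* if it has the following two properties:

* It is concave and twice continuously differentiable, with bounded first and second derivatives.
* For some $c_0$ and some $c_1>0$, we have $\psi(G)\le c_0-c_1\operatorname{tr}G$ whenever $G\succeq0$.

**Theorem 4.1** *Fix $p$, $\gamma$, an admissible function for each predicate, and $\epsilon>0$. There are constants $R,L,\beta,c$ with the following property. Take any instance, any starting configuration and any $T\ge cm^2$. Perform $t$ noisy steps, where $t$ is uniform in $\{0,\dots,T-1\}$. Then, for every $z\in[-1,1]^{V\times[p]}$,*
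$$E[\Phi]\ge\sum_C\psi_C(z_Cz_C^T)-\epsilon m,$$
*where $z_C$ is the restriction of $z$ to the variables of $C$.*

**Proof:** Set $\lambda=pk/(\gamma\epsilon)$, $L=R^2$ and $\beta=\lambda L$. We choose $R$ at the end. Hidden constants may depend on the data fixed in the statement, but not on $R$ or on the instance. Let $\Lambda_C=\nabla\psi_C(G_C)$.

*Derivatives.* Regard $\Phi$ as a smooth function of the counter values. Then
$$\frac{\partial\Phi}{\partial x_{v,a,j}}=\sum_{C\ni v}2\gamma(\Lambda_Cx_{C,j})_{v,a},$$
and, within one layer,
$$\frac{\partial^2\Phi}{\partial x_{v,a,j}\,\partial x_{v',a',j}}=\sum_{C\ni v,v'}\Big(2\gamma(\Lambda_C)_{(v,a),(v',a')}+O(\|x_{C,j}\|^2)\Big).$$

A flip changes a counter of $v$ by $2/(Ld_v)$. Moving one or two counters by at most such amounts changes each $x_{C,j}$, $G_C$ and $\Lambda_C$ by $O(1/L)$. Let $i\ne i'$ be bits of the counters $(v,a,j)$ and $(v',a',j)$, which may coincide. For $H=\beta\Phi$, the mean value theorem gives
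$$h_i=\frac\lambda{d_v}\sum_{C\ni v}\Big(2\gamma(\Lambda_Cx_{C,j})_{v,a}+O(1/L)\Big),\tag{4.2}$$
$$\partial_i\partial_{i'}H=\frac{\lambda}{Ld_vd_{v'}}\sum_{C\ni v,v'}\Big(2\gamma(\Lambda_C)_{(v,a),(v',a')}+O(\|x_{C,j}\|+1/L)\Big).\tag{4.3}$$
Here we used $\|x_{C,j}\|\le\sqrt{kp}$.

By (4.2), $h_i=O(1)$. Each variable $v'$ has $pLd_{v'}$ bits in a layer. By (4.3), the set of bits of any one layer therefore satisfies the hypotheses of Lemma 3.2, with $B=O(1)$ and $\delta=O(1/L)$. Note that $B$ does not depend on $R$. Given $R$, choose $c$ so that $\eta\le R^{-4}$.

*The first-order condition.* The bits of counter $(v,a,j)$ add up to $Ld_vx_{v,a,j}$. Multiplying (4.2) by $s_i$ and summing over all bits, we get
$$\sum_is_ih_i=\lambda L\Big(2\sum_C\langle\Lambda_C,G_C\rangle+O(Rm/L)\Big).$$
As $\sqrt{N\eta}\le N/R^2=O(Lm/R)$, Lemma 3.1(ii) gives
$$\sum_CE\langle\Lambda_C,G_C\rangle\ge-O(m/R).\tag{4.4}$$

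*Some layer is nearly zero.* By concavity, $\psi_C(G_C)\ge\psi_C(0)+\langle\Lambda_C,G_C\rangle$. So (4.4) gives $E[\Phi]\ge-O(m)$, and admissibility gives $\sum_CE[\operatorname{tr}G_C]=O(m)$. Hence there is a layer $j$ with $\sum_CE\|x_{C,j}\|^2=O(m/R)$. For this layer,
$$\sum_CE\|x_{C,j}\|=O(m/\sqrt R).\tag{4.5}$$

*The second-order condition.* Let $S$ be the set of the $pLkm$ bits of this layer. Apply Lemma 3.2, giving every bit of counter $(v,a,j)$ the coefficient $z_{v,a}$. By (4.3) and (4.5), the left-hand side is
$$\lambda L\Big(2\gamma\sum_CE\langle\Lambda_C,z_Cz_C^T\rangle+O(m/\sqrt R)\Big).$$
(The omitted pairs $i=i'$ would contribute $O(1)$ per counter, which the error term absorbs.)

By (4.2) and (4.5), $\sum_{i\in S}E|h_i|=O(Lm/\sqrt R)$. So the right-hand side is at most $pLkm+O(Lm/\sqrt R)$. Dividing by $2\gamma\lambda L$,
$$\sum_CE\langle\Lambda_C,z_Cz_C^T\rangle\le\frac{\epsilon m}2+O(m/\sqrt R).\tag{4.6}$$

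Finally, concavity gives
$$\psi_C(z_Cz_C^T)\le\psi_C(G_C)+\langle\Lambda_C,z_Cz_C^T\rangle-\langle\Lambda_C,G_C\rangle.$$
Sum over $C$, take expectations, and use (4.4) and (4.6). The theorem follows for large enough $R$. ∎

## 5 A simple 0.878-approximation algorithm for MAX CUT

Algorithm MAJ, given in Figure 1, uses the case $p=1$ of the previous section. Its potential rewards an edge whose endpoints have opposite counters. It also keeps the sum of the squared counters of each vertex close to $1/\gamma$. Let $\rho(t)=\sqrt{1+t^2}-1$.

> **ALGORITHM MAJ:**
>
> **Input:** An undirected graph with $m$ edges.
> **Output:** A cut.
>
> 1. Give each vertex $v$ counters $x_{v,1},\dots,x_{v,R}$, each made of $Ld_v$ uniformly random bits.
> 2. Write $g_{uv}=\gamma\sum_jx_{u,j}x_{v,j}$. Let $\Phi$ be the sum, over the edges $uv$, of
> $$\psi=\frac{1-g_{uv}}2-K\rho(g_{uu}-1)-K\rho(g_{vv}-1).$$
> 3. Choose $t$ uniformly from $\{0,\dots,cm^2-1\}$ and perform $t$ noisy steps with parameter $\beta$.
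> 4. Put $v$ in $S$ if more than half of its bits are $+1$.

*Figure 1: Noisy local search for MAX CUT.*

**Theorem 5.1** *For every $\epsilon>0$ there are constants $K,\gamma,R,L,\beta,c$ for which* MAJ *has expected approximation ratio at least $\alpha_{GW}-6\epsilon$.*

**Proof:** Assume $\epsilon\le\frac12$. For a positive semidefinite $2\times2$ matrix $G$, let $w=\max\{|g_{uu}-1|,|g_{vv}-1|\}$. As $|g_{uv}|\le1+w$, we have
$$\psi(G)\le1+w/2-K\rho(w).$$
Choose $K\ge1$ so that this is negative whenever $w>\epsilon$. The function $\psi$ is concave and has bounded first and second derivatives. The last bound shows that it is admissible.

Negating all the bits of one layer preserves $\Phi$ and the starting distribution. It therefore preserves the final distribution. We may thus analyze step 4 as if each layer $j$ were first multiplied by an independent random sign $\xi_j$. Then $v$ is put in $S$ exactly when
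$$X_v=\sqrt\gamma\sum_j\xi_jx_{v,j}>0.$$

Fix the configuration and an edge $uv$ with $w\le\epsilon$. The pair $(X_u,X_v)$ has covariance matrix $G$, and is a sum of independent centered vectors of length at most $\sqrt{2\gamma}$. Let $\tau=g_{uv}/\sqrt{g_{uu}g_{vv}}$. Two Gaussians with covariance matrix $G$ have opposite signs with probability $\arccos(\tau)/\pi$.

We claim that the probability of cutting $uv$ is within $\epsilon$ of this value if $\gamma$ is small enough in terms of $\epsilon$ alone. Otherwise there would be counterexamples with $\gamma\to0$ and with convergent covariance matrices. By Lindeberg's central limit theorem they converge in distribution to a Gaussian pair with nonzero variances, which is a contradiction.

By definition, $\alpha_{GW}$ is the largest number such that $\arccos(\tau)/\pi\ge\alpha_{GW}(1-\tau)/2$ on $[-1,1]$. Also $|\tau-g_{uv}|\le\epsilon$. So $uv$ is cut with probability at least $\alpha_{GW}\psi(G)-2\epsilon$. This holds trivially when $w>\epsilon$.

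Now take $R,L,\beta$ and an integer $c$ from Theorem 4.1, and let $z\in\{\pm1\}^V$ be a maximum cut. We get $E[\Phi]\ge opt-\epsilon m$. The expected size of the cut is at least $\alpha_{GW}\,opt-3\epsilon m$, and $m\le2\,opt$. ∎

## 6 An algorithm for MAX DI-CUT and for every CSP

We first show that approximate solutions of the two relaxations can be repaired. A result of this kind appears in [RS09]. We include a proof of the form that we need.

**Lemma 6.1** *There is a constant $c_2=c_2(k,q)\ge1$ with the following property. Let $\delta\le1/c_2$, and let a distribution $\mu_C$ be given for each constraint of $I$. Put $W=\sum_CE_{\mu_C}[P_C]$.*

*(i) Suppose that there are vectors $b_{v,a}$, for $v\in V$ and $a\in[q]$, whose Gram matrix $G_C$ on each constraint satisfies $\|G_C-M(\mu_C)\|_1\le\delta$. Then $sdp(I)\ge W-c_2\delta m$.*

*(ii) Suppose that there is $x\in\mathbb R^{V\times[q]}$ with $\|x_C-E_{\mu_C}[e(y)]\|_1\le\delta$ for each $C$. Then $lp(I)\ge W-c_2\delta m$.*

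**Proof:** Hidden constants here depend only on $k$ and $q$. Let $1,\chi_1,\dots,\chi_{q-1}$ be an orthonormal basis of the functions on $[q]$ under the uniform distribution, and let $\chi=(\chi_1,\dots,\chi_{q-1})^T$.

In both cases, the marginals of a variable $v$ in different constraints agree up to $O(\delta)$. Let $\pi_v$ be one of them. Let $f_v=E_{\pi_v}[\chi]$, and let $f$ be the concatenation of the vectors $f_v$.

For (i), let $Z$ be the Gram matrix of the vectors $\sum_a(\chi_l(a)-f_{v,l})\,b_{v,a}$, for $v\in V$ and $1\le l<q$. For $v,v'\in C$, possibly equal, the corresponding block satisfies
$$Z_{vv'}+f_vf_{v'}^T=E_{\mu_C}[\chi(y_v)\chi(y_{v'})^T]+O(\delta).$$
Let $Y$ be $Z+ff^T$ with its diagonal blocks replaced by $E_{\pi_v}[\chi\chi^T]$. The change is block diagonal, so its operator norm is $O(\delta)$. Thus $Y-ff^T\succeq-O(\delta)\,\mathrm{Id}$.

Expand $\mu_C$ in the product basis. Replace the moments of $\chi_l(y_v)$ by the entries of $f$. Replace the moments of $\chi_l(y_v)\chi_{l'}(y_{v'})$, for $v\ne v'$, by the entries of $Y$. This gives a signed measure of total mass one, within $O(\delta)$ of $\mu_C$, whose marginals are the $\pi_v$.

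Mix it with the uniform distribution, giving the latter weight $\theta$. If $\theta$ is a large enough multiple of $\delta$, the result is a distribution. (We have $\theta\le1$ when $c_2$ is large.) The new moments are $f'=(1-\theta)f$ and $Y'=(1-\theta)Y+\theta\,\mathrm{Id}$. For such a $\theta$,
$$Y'-f'f'^T=(1-\theta)(Y-ff^T)+\theta\,\mathrm{Id}+\theta(1-\theta)ff^T\succeq0.$$
So the moment matrix of the functions $1$ and $\chi_l(y_v)$ is positive semidefinite. Each indicator of $y_v=a$ is a linear combination of these functions. We therefore have a feasible solution of value $W-O(\delta m)$.

For (ii), replace only the moments of the $\chi_l(y_v)$, and mix in the same way. ∎

Fix $0<\epsilon\le1$ and let $K=c_2/\epsilon$. For a predicate $P$ and a symmetric $kq\times kq$ matrix $G$, define
$$\psi^0_P(G)=\max_\mu\big(E_\mu[P]-K\|G-M(\mu)\|_1\big).$$
By linear programming duality, this is the minimum of finitely many affine functions $\ell_1,\dots,\ell_r$ of $G$. They depend only on $P$ and $\epsilon$. With $\kappa=(1+\ln r)/\epsilon$, put
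$$\psi_P(G)=-\frac1\kappa\ln\sum_{i=1}^re^{-\kappa\ell_i(G)}.\tag{6.1}$$

This function is concave, has bounded first and second derivatives, and satisfies $\psi_P^0-\epsilon\le\psi_P\le\psi_P^0$. Since $\operatorname{tr}M(\mu)=k$, we have $\psi^0_P(G)\le1+Kk-K\operatorname{tr}G$. Hence $\psi_P$ is admissible. Moreover,
$$\psi_P(e(y)e(y)^T)\ge P(y)-\epsilon\qquad\text{for all }y\in[q]^k.\tag{6.2}$$

We use the potential (4.1) with these functions, with $p=q$ and with $\gamma=1$.

**Lemma 6.2** *For every $R$ there is a random rounding table, independent of the instance, with the following property. In every configuration, it satisfies each constraint $C$ with probability at least $\alpha_{SDP}\,\psi_C(G_C)-3\epsilon$.*

**Proof:** Round the counter values to a finite grid, so fine that no $\psi_C^0(G_C)$ changes by more than $\epsilon$. Call the rounded $q\times R$ array of a variable its *type*. The set $\Sigma$ of types is finite and does not depend on the instance. A *pattern* is a predicate together with $k$ types. Each pattern has a value of $\psi^0$.

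Let $U\ge k^2/\epsilon$ be an integer. Consider the finitely many tables that map types to distributions whose probabilities are multiples of $1/U$. We claim that, for every multiset of patterns, one of these tables has average satisfaction probability at least $\alpha_{SDP}\,\bar\psi-2\epsilon$, where $\bar\psi$ is the average of $\psi^0$.

To see this, build an instance $I_1$ on the variables $\Sigma\times[U]$. For each pattern $(P,\sigma_1,\dots,\sigma_k)$ in the multiset, and all distinct $l_1,\dots,l_k\in[U]$, apply $P$ to $(\sigma_1,l_1),\dots,(\sigma_k,l_k)$. Let $m_1$ be the number of constraints. Give the variable $(\sigma,l)$ the $q$ rows of $\sigma$ as its vectors.

Let $I_2$ consist of the constraints with $\psi^0>0$. For these, the maximizing $\mu$ satisfies $\|G-M(\mu)\|_1\le1/K$. By Lemma 6.1(i),
$$opt(I_1)\ge opt(I_2)\ge\alpha_{SDP}\,sdp(I_2)\ge(\alpha_{SDP}\,\bar\psi-\epsilon)\,m_1.$$
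Take an optimal assignment of $I_1$, and map each type $\sigma$ to the distribution of the values on $\{\sigma\}\times[U]$. Independent indices $l_1,\dots,l_k$ are distinct with probability at least $1-\epsilon$. This proves the claim.

By continuity the claim holds for every distribution on patterns. The minimax theorem now gives a distribution on tables that satisfies *each* pattern with probability at least $\alpha_{SDP}\,\psi^0-2\epsilon$. Passing from types back to states costs another $\epsilon$, and $\psi^0\ge\psi$. ∎

> **ALGORITHM NLS:**
>
> **Input:** An instance with $m$ constraints.
> **Output:** An assignment.
>
> 1. Give each variable $v$ an array of $q\times R$ counters, each made of $Ld_v$ arbitrary bits.
> 2. Let $\Phi$ be given by (4.1) and (6.1).
> 3. Choose $t$ uniformly from $\{0,\dots,cm^2-1\}$ and perform $t$ noisy steps with parameter $\beta$.
> 4. Round the configuration using the table of Lemma 6.2.

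*Figure 2: Noisy local search for a general CSP.*

**Theorem 6.3** *For every finite set of predicates and every $0<\epsilon\le1$ there are constants $R,L,\beta,c$ for which* NLS *has expected approximation ratio at least $\alpha_{SDP}-5q^k\epsilon$, from every starting configuration. In particular, for small $\epsilon$ it is a 0.874-approximation algorithm for MAX DI-CUT.*

**Proof:** Apply Theorem 4.1 with $z$ the indicator vector of an optimal assignment. By (6.2), $E[\Phi]\ge opt-2\epsilon m$. By Lemma 6.2, the expected number of satisfied constraints is at least $\alpha_{SDP}\,opt-5\epsilon m$. Finally, $m\le q^k\,opt$. ∎

## 7 Local search without noise

We now determine what can be guaranteed at every local optimum. The negative result uses graph covers, in the spirit of Angluin [Ang80].

**Theorem 7.1** *For every finite set of predicates and every $\epsilon>0$ there are a constant $c>0$ and instances, with arbitrarily large $n$, that have the following property. Every local search scheme has a configuration such that*

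1. *no change in the states of at most $c\log n$ variables increases the potential, and*
2. *every rounding table satisfies at most $(\alpha_{LP}+\epsilon)\,opt$ constraints in expectation.*

**Proof:** Take an instance $I_0$, with $m_0$ constraints, such that $opt(I_0)\le(\alpha_{LP}+\epsilon/2)\,lp(I_0)$. Fix a rational optimal solution $\{\mu_C\}$ of its linear relaxation, with marginals $\pi_v$ and common denominator $U$.

We first remove short cycles. Make $n_1$ copies of each variable. Replace each constraint by $An_1$ constraints, each on independently and uniformly chosen copies of its variables.

A fixed assignment satisfies at most $An_1\,opt(I_0)$ of them in expectation. By Hoeffding's inequality, it exceeds this by $\delta An_1$ with probability at most $e^{-2\delta^2An_1/m_0}$. For a large constant $A$, a union bound shows that with high probability no assignment does so.

In the incidence graph of variables and constraints, the expected number of cycles through $j$ constraints is at most $(m_0Ak^2)^j$. With high probability, deleting $o(n_1)$ constraints therefore leaves girth $\Omega(\log n_1)$.

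Call the remaining instance $I_1$. It inherits the distributions $\mu_C$ and $\pi_v$, which form a feasible solution of value $W=An_1\,lp(I_0)-o(n_1)$. For small $\delta$ and large $n_1$, we have $opt(I_1)\le(\alpha_{LP}+\epsilon)W$.

Next we build a $U$-fold cover $I$ of $I_1$. Make $U$ copies of each variable $v$, and assign values to them with frequencies $\pi_v$. For each constraint $C$, split the copies of its variables into $U$ disjoint $k$-tuples whose values have frequencies $\mu_C$. This is possible because $\mu_C$ has marginals $\pi_v$. Apply $P_C$ to each tuple. Then $opt(I)\ge UW$, and degrees are preserved.

Given a scheme, take a configuration of $I_1$ of maximum potential, and give every copy the state of its original. A rounding table satisfies, in expectation, $U$ times as many constraints in $I$ as in $I_1$. This is at most $U\,opt(I_1)$, which proves part 2.

For part 1, choose $c$ so that the girth exceeds $2r+2$, where $r=\lfloor c\log n\rfloor$. Consider a change in the states of a set $X$ of at most $r$ variables. Join two variables if they share a constraint. The change in potential is additive over the components of $X$, so we may assume that $X$ is connected.

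The constraints meeting $X$, together with their variables, form a subgraph of the incidence graph of diameter at most $2r+2$. The projection to $I_1$ is injective on this subgraph. Indeed, a shortest path between two nodes with the same image would project to a closed walk without backtracking, and hence give a cycle of length at most $2r+2$.

The move therefore projects to a move in $I_1$ with the same change in potential. By maximality, this change is not positive. ∎

**Theorem 7.2** *For every finite set of predicates and every $\alpha<\alpha_{LP}$ there are a scheme with $O(m)$ bits and a constant $\tau>0$ with the following property. If no single flip increases the potential by more than $\tau$, then the rounding satisfies at least $\alpha\cdot opt$ constraints in expectation. From any start, such a configuration is reached after $O(m)$ flips that each gain more than $\tau$.*

**Proof:** Give each variable $q$ counters $x_{v,a}$ of $Ld_v$ bits. Fix a small $\epsilon$, let $K=c_2/\epsilon$, and smooth the function
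$$\max_\mu\big(E_\mu[P_C]-K\|x_C-E_\mu[e(y)]\|_1\big)$$
as in (6.1). Let $\Phi$ be the sum of the results over the constraints. It is concave in $x$. If $z$ is the indicator vector of an optimal assignment, then $\Phi(z)\ge opt-\epsilon m$.

Let $\tau=\epsilon/L$, and suppose that no flip gains more than $\tau$. If $x_{v,a}\ne z_{v,a}$, some flip moves $x_{v,a}$ by $2/(Ld_v)$ in the direction of $z_{v,a}$. The second derivative of $\Phi$ in this coordinate is $O(d_v)$. So the first derivative in that direction is at most $\epsilon d_v/2+O(1/L)$, which is at most $\epsilon d_v$ for large $L$.

As $|z_{v,a}-x_{v,a}|\le2$, concavity gives $\Phi(x)\ge\Phi(z)-2kq\epsilon m$.

The proof of Lemma 6.2, with Lemma 6.1(ii) in place of Lemma 6.1(i), gives a rounding table that satisfies at least $\alpha_{LP}\Phi(x)-3\epsilon m$ constraints in expectation. This is at least $\alpha\cdot opt$ for small $\epsilon$.

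The bound on the number of flips holds because $|\Phi|=O(m)$. ∎

## 8 Concluding remarks

For schemes as in Definition 2.1, local optimality guarantees every ratio below $\alpha_{LP}$ and none above it. Noise at a fixed temperature guarantees every ratio below $\alpha_{SDP}$. For MAX DI-CUT this is the difference between $\frac12$ and 0.874.

Our constants are large. The number of layers that the proof needs is exponential in a power of $1/\epsilon$, and the table of Lemma 6.2, though independent of the input, is larger still. It would be interesting to know how few layers suffice. We also do not know whether the number of noisy steps can be reduced from $O(m^2)$ to $O(m\log m)$.
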